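# The Square Root Is Critical for Secant Step Sizes

Claude

*Autonomous unpublished manuscript*

### The Exact Convergence Region of HEGA's Path Curvature Branch

## Abstract

The scalar branch of the HEGA optimizer takes the step $\eta/\sqrt{V_t}$, where $V_t$ is an exponential average of secant curvatures with decay $\gamma$. A Newton model would divide by $V_t$ instead. We ask whether the square root is needed, and for which parameters it works. We prove that gradient descent with this step converges on every $L$-smooth convex function with a minimizer if and only if
$$\eta^2L\le\frac{(1-\gamma)(2\sqrt\gamma-1)}{\gamma}.$$
Inside this region we obtain an $O(1/T)$ rate governed by the curvature along the path, and a linear rate under strong convexity. Outside it, the iterates diverge geometrically on a smooth strongly convex function. The exponent is critical: for every $p\in(1/2,1]$ and all $\eta$ and $\gamma$, the step $\eta V_t^{-p}$ diverges on a smooth strongly convex function of two variables. So does the long Barzilai–Borwein step under any damping and any fixed growth cap greater than one.

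**Keywords:** gradient descent; adaptive step sizes; secant curvature; Barzilai–Borwein method; Lyapunov analysis; convex interpolation.

## 1 Introduction

Secant curvature is cheap to compute, but it measures the objective in only one direction. A gradient can change sharply across the direction of travel while the secant barely moves. A step size built from this signal has to allow for what it misses.

Graia's HEGA optimizer [4] averages the secant curvature into a state $V_t$ and uses $V_t^{-1/2}$ as a scalar preconditioner. The exponent matches the AMSGrad branch with which it is blended, although a step size has the units of inverse curvature. An appendix of [4] describes a variant, HEGA-N, that uses $V_t^{-1}$. The analysis there treats the preconditioner through uniform upper and lower bounds, which cannot distinguish the two choices. We therefore ask which powers of averaged secant curvature give a convergent method, and what the exact convergence region of the square root is.

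We study the scalar branch on its own. For $\gamma>1/4$ and $0<p\le1$, the step $\eta V_t^{-p}$ can be tuned to converge on all $L$-smooth convex functions precisely when $p\le1/2$. At $p=1/2$ we determine the whole convergence region, including its boundary. For HEGA's default decay $\gamma=0.9$, it is $\eta^2L\le0.0997\ldots$. For $\gamma\le1/4$, it is empty.

Convergence follows from one Lyapunov inequality, which also accommodates HEGA's curvature floor and alignment modulator. Divergence follows from self-similar trajectories that alternate between long straight runs and nearly perpendicular bounces.

## 2 Related Work

The inverse secant curvature is the long step of Barzilai and Borwein [1]. Their method converges on strictly convex quadratics [13], but Burdakov, Dai and Huang [2] showed that it can cycle on a strongly convex function of one variable. That example concerns the undamped rule without memory. Our planar example allows arbitrary damping together with averaging or a growth cap.

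The closest convergence results descend from Malitsky and Mishchenko [8, 9]. They limit the growth of the step and bound it using the ratio $\|g_{t+1}-g_t\|/\|x_{t+1}-x_t\|$. Latafat, Themelis and Patrinos [7] and Kagawa and Yamashita [5] enlarge the admissible steps. Zhou, Ma and Yang [17] obtain a convergent version of the short Barzilai–Borwein rule, and Ou and Themelis [12] use such bounds to safeguard other rules. These conditions are sufficient ones, and they involve the full norm of the gradient difference. Theorem 8 shows that the secant curvature cannot simply replace that ratio under a fixed growth cap.

Part of our convergence region follows from this literature. Condition (2.6) of [7], with their parameters $q=\gamma$ and $r=1/2$, combines with inequality (3) below to cover
$$\gamma>\tfrac12,\qquad \eta^2L\le(1-\gamma)\Bigl(1-\frac1{2\gamma}\Bigr).$$
This bound is less than half the true threshold, and it gives nothing for $1/4<\gamma\le1/2$. We are not aware of a published matching necessary condition for a step rule of this kind.

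Several of our tools are established. Potentials that combine distance, function gap and squared step length appear in [7, 8, 14, 17], and our summation argument follows them. The weights that reach the exact threshold are the new ingredient. We build objectives by smooth convex interpolation [15], which Goujaud, Dieuleveut and Taylor [3] used to find cycles of first order methods. Opening a new coordinate at each stage is a standard lower bound device [11], recently used for predetermined step sizes in [16]. In our setting the trajectory must also generate its own step sizes through the feedback rule.

## 3 Preliminaries and Notation

Norms are Euclidean unless marked otherwise, and $a_+=\max\{a,0\}$. We write $a\asymp b$ when $a/b$ stays between two positive constants.

### 3.1 Problem Setting and Assumptions

**Assumption 1 (Smooth convex objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$.

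By [10, Theorem 2.1.5], such a function satisfies
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad\text{for all }x,y.\tag{1}$$

### 3.2 Algorithmic Quantities

We consider $x_{t+1}=x_t-s_tg_t$, where $g_t=\nabla f(x_t)$ and $s_t>0$. Set $\Delta_t=f(x_t)-f^*$ and $R=\|x_0-x^*\|$. The secant curvature is
$$H_{t+1}=\frac{\langle g_{t+1}-g_t,\,x_{t+1}-x_t\rangle}{\|x_{t+1}-x_t\|^2}=\frac1{s_t}\left(1-\frac{\langle g_t,g_{t+1}\rangle}{\|g_t\|^2}\right),\tag{2}$$
with $H_{t+1}=0$ if $g_t=0$. It lies in $[0,L]$. Adding (1) to its version with $x$ and $y$ exchanged gives
$$\|g_{t+1}-g_t\|\le\sqrt{LH_{t+1}}\;\|x_{t+1}-x_t\|.\tag{3}$$
Replacing $f$ by $f/L$ and $s_t$ by $Ls_t$ leaves the iterates unchanged, so the proofs take $L=1$.

## 4 The Path Curvature Method

**Algorithm 1** (Path curvature descent)

> **Inputs:** $\eta>0$, decay $\gamma\in(0,1)$, exponent $p\in(0,1]$, and initial values $x_0$ and $V_0>0$.
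>
> **for** $t=0,1,\dots$ **do**
>
> $\quad s_t\leftarrow\eta V_t^{-p}$
>
> $\quad x_{t+1}\leftarrow x_t-s_tg_t$
>
> $\quad V_{t+1}\leftarrow\gamma V_t+(1-\gamma)H_{t+1}$

The case $p=1/2$ is the scalar branch of HEGA, and $p=1$ is that of HEGA-N. In both, momentum, modulation, the floor and the stabilizers are switched off.

**Definition 2.** Fix $L$. A step rule is *safe* if its iterates converge to a minimizer for every dimension, every $f$ satisfying Assumption 1, and every initialization. It is *unstable* if, for every initial step $s_0>0$, there are an $L$-smooth strongly convex $f$ on some $\mathbb R^d$ and a point $x_0$ such that $\|x_t-x^*\|$ grows geometrically.

The following picture motivates the results. Let $p=1/2$, $\rho=\gamma^{-1/2}$ and $A=\eta^2L/(1-\gamma)$. In a flat region the steps grow by the factor $\rho$, so a long run of length $R$ can overshoot by $(\rho-1)R$. By (3), the iterate can then meet a wall that sends it sideways by nearly $\sqrt A$ times its last move. If $A<1$, repeated bounces in orthogonal directions produce a squared distance close to $(\rho-1)^2R^2/(1-A)$. This equals $R^2$ when $A=\rho(2-\rho)$. For $p>1/2$, a single bounce can be arbitrarily long.

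## 5 Theoretical Results

We first give a sufficient condition on general step sequences. We then show that it is exact for the square root rule, and finally treat other exponents. Proofs are in the appendix.

### 5.1 Stability and Convergence

For $1<\rho<2$, consider the condition
$$\frac1{s_{t+1}^2}\ \ge\ \frac1{\rho^2s_t^2}+\frac{LH_{t+1}}{\rho(2-\rho)}\qquad(t\ge0).\tag{4}$$
Write $\zeta_t=\max\{1,\,Ls_t/(\rho-1)\}$.

**Lemma 3 (One step inequality).** *Let Assumption 1 and (4) hold with $L=1$. Define*
$$\Phi_t=\|x_t-x^*\|^2+(\zeta_t-1)\bigl(2\Delta_t+\zeta_t\|g_t\|^2\bigr),\qquad \pi_t=\zeta_t+s_t-\zeta_{t+1}.$$
*Then $\pi_t\ge0$ and*
$$\Phi_{t+1}+2\pi_t\Delta_t+(2-\rho)(s_t-1)_+\,s_tH_{t+1}\|g_t\|^2\le\Phi_t.$$

**Theorem 4 (Convergence).** *Under Assumption 1 and (4), $\|x_t-x^*\|\le\zeta_0R$ for all $t$, and*
$$\min_{t\le T}\Delta_t\le\frac{\zeta_0^2R^2}{2\bigl(L^{-1}+\sum_{t<T}s_t\bigr)}.$$
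*If $\inf_ts_t>0$, then $x_t$ converges to a minimizer.*

Since (4) is an inequality, several of HEGA's other components can be restored.

**Corollary 5 (Floor and alignment modulation).** *Let $\alpha\ge1$, $\delta_0,\epsilon_p\ge0$ and $C_0,c_t\in[-1,1]$. Set*
$$s_t=\frac{\eta\,\alpha^{C_t}}{\sqrt{V_t}+\epsilon_p},\qquad C_{t+1}=\gamma C_t+(1-\gamma)c_{t+1},$$
$$V_{t+1}=\gamma V_t+(1-\gamma)\max\{H_{t+1},\delta_0\}.$$
*If $\rho:=\alpha^{2(1-\gamma)}/\sqrt\gamma<2$ and $\alpha^2\eta^2L\le(1-\gamma)\rho(2-\rho)$, then (4) holds and the rule is safe.*

For HEGA's defaults $\alpha=2$ and $\gamma=0.9$, it suffices that $\eta^2L\le0.0238$, regardless of $\delta_0$ and $\epsilon_p$.

### 5.2 The Exact Threshold for the Square Root

Let
$$\Theta(\gamma)=\frac{(1-\gamma)(2\sqrt\gamma-1)}\gamma.$$
This equals $(1-\gamma)\rho(2-\rho)$ for $\rho=\gamma^{-1/2}$.

**Theorem 6 (Exact convergence region).** *Algorithm 1 with $p=1/2$ is safe if $\eta^2L\le\Theta(\gamma)$, and unstable if $\eta^2L>\Theta(\gamma)$.*

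**Proposition 7 (Rates).** *Let Assumption 1 hold, with $p=1/2$, $\eta^2L\le\Theta(\gamma)$ and $\rho=\gamma^{-1/2}$. Then*
$$\min_{t\le T}\Delta_t\le\frac{\zeta_0^2R^2\sqrt{\bar H_T}}{2\eta T},\qquad \bar H_T=\frac1T\Bigl(\frac{V_0}{1-\gamma}+\sum_{t=1}^{T-1}H_t\Bigr).$$
*If $f$ is also $\mu$-strongly convex, put $m=\min\{\mu,V_0\}$ and $K=1+\eta^2L/(\rho-1)^2$. Then*
$$\|x_T-x^*\|^2\le2\zeta_0^2R^2\exp\Bigl(-\frac{m\eta T}{K\sqrt{\bar H_T}}\Bigr).$$

For fixed $\gamma$ and $\eta\asymp L^{-1/2}$, the usual factor $L$ is replaced by the geometric mean of $L$ and the average path curvature.

### 5.3 The Critical Exponent

The obstruction above $p=1/2$ applies to a whole class of rules.

**Theorem 8 (Divergence in the plane).** *Let $1/2<p\le1$, $\rho>1$ and $C\ge1$. Let $\Psi:(0,\infty)\times[0,\infty)\to(0,\infty)$ be continuous, with $\Psi(s,0)=\rho s$ and*
$$C^{-1}\min\{s,H^{-p}\}\le\Psi(s,H)\le C\min\{s,H^{-p}\}.$$
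*For every $L$, the rule $s_{t+1}=\Psi(s_t,H_{t+1})$ is unstable, with examples on $\mathbb R^2$.*

This includes the damped and capped long Barzilai–Borwein rule $s_{t+1}=\min\{\rho s_t,\,c/H_{t+1}\}$, for every $c>0$ and $\rho>1$.

**Corollary 9 (Classification of exponents).** *For $p\le1/2$, Algorithm 1 is safe whenever $\eta^2L^{2-2p}\le\Theta(\gamma)$. For $1/2<p\le1$, it is unstable for all $\eta$ and $\gamma$. Thus, for $\gamma>1/4$, a safe $\eta$ exists if and only if $p\le1/2$.*

## 6 Discussion and Future Work

The square root has a geometric explanation. By (3), a secant curvature $H$ bounds the change of the gradient per unit distance only by $\sqrt{LH}$. Theorem 8 shows that a convex function can exploit this gap repeatedly. In particular, the only scale invariant member of the family, $p=1$, is never safe.

Memory has two opposing effects. Short memory lets steps grow too quickly, while long memory delays the response to a wall. The threshold $\Theta$ vanishes at $\gamma=1/4$ and at $\gamma=1$. Its maximum is about $0.419$, attained near $\gamma=0.466$.

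The results do not cover momentum, the diagonal branch, gradient noise, or HEGA's stabilizer in the secant denominator. They are worst case statements, and a safe $\eta$ requires a bound on $L$. Our examples for Theorem 6 need growing dimension and very large condition numbers as $\eta^2L$ approaches $\Theta(\gamma)$. We leave open the thresholds for fixed dimension, for fixed condition number, and for $p<1/2$.

## Appendix: Proofs of Theoretical Results

Throughout, $L=1$.

### A. Proofs for stability and convergence

*Proof of Lemma 3.* Drop the index $t$ and use primes for $t+1$. Put
$$b=sH_{t+1}\in[0,s],\qquad z=\frac s{\rho-1}>s,\qquad Z=\zeta+s.$$
Condition (4) is equivalent to
$$\frac1{z'^2}\ge\frac1{(z+s)^2}+\frac{sb}{z^2-s^2}.$$
The right side decreases in $z$, so we may replace $z$ by $\zeta\ge z$. This gives $z'\le Z$ and
$$z'^2sb\le(1-2s/Z)(Z^2-z'^2).\tag{5}$$
Since $Z>1$, we have $\pi=Z-\zeta'\ge0$. If $g=0$, the rest is immediate.

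Otherwise $\langle g,g'\rangle=(1-b)\|g\|^2$. Applying (1) to the pairs $(x^*,x)$ and $(x,x')$, and then (3), gives
$$\begin{aligned}
\|x'-x^*\|^2&\le\|x-x^*\|^2-2s\Delta+(s^2-s)\|g\|^2,\\
2\Delta'+\|g'\|^2&\le2\Delta+\bigl(2(s-1)(b-1)-1\bigr)\|g\|^2,\\
\|g'\|^2&\le\bigl(1+(s-2)b\bigr)\|g\|^2.
\end{aligned}$$
Add these with the nonnegative weights $1$, $\zeta'-1$ and $(\zeta'-1)^2$. The left side is $\Phi'$. Collecting terms yields $\Phi'+2\pi\Delta\le\Phi+E\|g\|^2$, where
$$E=b\bigl[(s-1)(\zeta'^2-1)-(\zeta'-1)^2\bigr]-B,\qquad B=\pi(\zeta-s+\zeta'-1)\ge0.$$
It remains to show $E\le-(2-\rho)(s-1)_+b$.

If $s\le1$, both terms of $E$ are nonpositive.

If $s>1$ and $\zeta'=1$, then $\zeta-s\ge(2-\rho)s$ gives
$$E=-(Z-1)(\zeta-s)\le-(2-\rho)s^2\le-(2-\rho)(s-1)b.$$

If $s>1$ and $\zeta'>1$, then $\zeta'=z'$. Write $Z+\zeta'=(Z+1)+(\zeta'-1)$ and note that $(1-1/s)(Z+1)\le Z$. By (5),
$$(s-1)b\,\zeta'^2\le\Bigl(1-\frac1s\Bigr)\Bigl(1-\frac{2s}Z\Bigr)\pi(Z+\zeta')\le\pi(Z-2s+\zeta'-1)=B.$$
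Hence $E\le-(s-1)b$. ∎

*Proof of Theorem 4.* Since $\|g_t\|^2\le2\Delta_t\le\|x_t-x^*\|^2$, we have $\Phi_0\le\zeta_0^2R^2$ and $\Phi_T\ge2\zeta_T\Delta_T$. Lemma 3 gives the distance bound and
$$2\zeta_T\Delta_T+2\sum_{t<T}\pi_t\Delta_t\le\Phi_0.$$
The rate follows from $\zeta_T+\sum_{t<T}\pi_t=\zeta_0+\sum_{t<T}s_t$.

Now suppose $s_t\ge s_{\min}>0$. For a minimizer $a$, write $\Phi_t(a)$ for the potential centered at $a$. It is nonincreasing.

*Case 1: $\zeta_t\to\infty$.* Then $\Delta_t\le\Phi_0/(2\zeta_t)\to0$, so all cluster points of the bounded sequence $x_t$ are minimizers. For cluster points $a$ and $a'$, the sequence
$$\|x_t-a\|^2-\|x_t-a'\|^2=\Phi_t(a)-\Phi_t(a')$$
converges. Its limit equals both $\|a-a'\|^2$ and $-\|a-a'\|^2$, so $a=a'$.

*Case 2: $\zeta_t\le D$ infinitely often, for some $D$.* If $\pi_t<s_t/2$, then $\zeta_t<\zeta_{t+1}-s_{\min}/2$. Going backward from an index with $\zeta\le D$, this can happen at most $2D/s_{\min}$ times in a row. Hence infinitely many $t$ satisfy both $\pi_t\ge s_t/2$ and $\zeta_{t+1}\le D$.

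Along these indices $g_t\to0$, because $\sum\pi_t\Delta_t<\infty$. Treating $s_t\le2$ and $s_t>2$ separately in (3) gives
$$\|g_{t+1}-g_t\|^2\le4\|g_t\|^2+2(s_t-1)_+s_tH_{t+1}\|g_t\|^2.$$
The last term is summable by Lemma 3, so $g_{t+1}\to0$ along the same indices. On a subsequence, $x_{t+1}$ therefore tends to a minimizer $a$, and $\Phi_{t+1}(a)\to0$. Monotonicity gives $x_t\to a$. ∎

*Proof of Corollary 5 and of safety in Theorem 6.* Since $\sqrt{V_{t+1}}\ge\gamma\sqrt{V_t}$,
$$(\sqrt{V_{t+1}}+\epsilon_p)^2\ge\gamma(\sqrt{V_t}+\epsilon_p)^2+(1-\gamma)H_{t+1}.$$
Also $C_{t+1}\le1$ and $C_{t+1}-C_t\le2(1-\gamma)$. Therefore
$$s_{t+1}^{-2}\ge\rho^{-2}s_t^{-2}+\frac{1-\gamma}{\alpha^2\eta^2}H_{t+1},$$
which implies (4). The steps are bounded below because $V_t\le\max\{V_0,\delta_0,1\}$. Theorem 4 applies. The choice $\alpha=1$, $\delta_0=\epsilon_p=0$ gives the safe half of Theorem 6. ∎

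*Proof of Proposition 7.* Summing the recursion gives $\sum_{t<T}V_t\le T\bar H_T$. Jensen's inequality then gives $\sum_{t<T}s_t\ge\eta T/\sqrt{\bar H_T}$, and Theorem 4 proves the first claim.

Under strong convexity, $V_t\ge m$. Thus $z_t=s_t/(\rho-1)$ satisfies $z_t^2\le(K-1)/m$, and
$$\Phi_t\le2\Delta_t(\mu^{-1}+\zeta_t^2-1)\le2K\Delta_t/m.$$
Lemma 3 gives $\Phi_{t+1}\le e^{-m\pi_t/K}\Phi_t$. Finally,
$$\sum_{t<T}\pi_t\ge\sum_{t<T}s_t-z_T,\qquad \frac{mz_T}K\le\frac{\sqrt{K-1}}K\le\frac12.$$
The claim follows since $e^{1/2}<2$. ∎

### B. Self-similar trajectories

**Lemma 10 (Interpolation).** *Let $U$ be an orthogonal map of $\mathbb R^d$, and let $\lambda>1$ and $n\ge1$. For $j\in\mathbb Z$, let $J_j$ be a compact segment or a point, and let $\ell_j(q)=\langle u_j,q\rangle-\kappa_j$ with $\kappa_j>0$. Suppose that*
$$J_{j+n}=\lambda UJ_j,\qquad u_{j+n}=\lambda Uu_j,\qquad\kappa_{j+n}=\lambda^2\kappa_j,$$
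*and that*
$$\ell_i(q)>\max\{0,\ell_j(q)\}\qquad\text{for all }i\ne j\text{ and }q\in J_i-u_i.\tag{6}$$
*Then there is a 1-smooth convex $F\ge F(0)=0$ with $\nabla F=u_i$ on $J_i$, and no $J_i$ contains $0$. Condition (6) survives small changes of $U$, $\lambda$ and the data with indices $0,\dots,n-1$.*

*Proof.* The function $h=\max\{0,\sup_j\ell_j\}$ is finite and convex, with $h(0)=0$. Its Moreau envelope
$$F(x)=\min_q\bigl\{h(q)+\tfrac12\|x-q\|^2\bigr\}$$
is convex and 1-smooth. For $x\in J_i$, (6) gives $u_i\in\partial h(x-u_i)$. The minimum is thus attained at $q=x-u_i$, and $\nabla F(x)=u_i$. Since $\ell_i(-u_i)<0$, we have $0\notin J_i$.

For the last claim, self-similarity lets us take $0\le i<n$. With $m=\lfloor j/n\rfloor$, there are constants $c,C>0$ such that
$$\ell_i(q)\ge c,\qquad\ell_j(q)\le C\lambda^m-c\lambda^{2m}\qquad(q\in J_i-u_i).\tag{7}$$
These constants can be chosen locally uniformly in the data. So (6) is automatic for large $|m|$, and only finitely many strict inequalities on compact sets remain. ∎

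Fix $s_0$ and a continuous rule $s_{t+1}=\Psi(s_t,H_{t+1})$ with $\Psi(s,0)=\rho s$ and $\rho>1$. For small $\mu\ge0$, define $\sigma_0=s_0$ and $\sigma_{l+1}=\Psi(\sigma_l,\mu)$. We prescribe trajectories made of straight *legs*. Leg $j$ goes from $Y_j$ to $Y_{j+1}=Y_j-w_j$, and its iterates are the points at which its steps begin.

A *run* of type $(\nu,\nu')$ uses the steps $\sigma_\nu,\dots,\sigma_{\nu'}$. Between consecutive iterates, the step $\sigma_l$ multiplies the gradient by $1-\mu\sigma_l$. The secant curvature there is $\mu$, so the rule holds inside the run, and $g-\mu x$ is constant along it. Denote its last step by $S_j$, and its first and last gradients by $w_j/T_j^-$ and $w_j/T_j^+$. Prolong the run backward with the steps $\sigma_{\nu-1},\dots,\sigma_0$, and let $J_j$ be the convex hull of all the resulting iterates.

A *bounce* is one step of size $S_j$ with gradient $w_j/S_j$. For it, set $T_j^\pm=S_j$ and $J_j=\{Y_j\}$.

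For either kind of leg, put $u_j=(g-\mu x)/(1-\mu)$, evaluated at any of its iterates. By (2), the rule holds at the entrance to leg $j$ exactly when
$$\text{first step of leg }j=\Psi\Bigl(S_{j-1},\frac{b_j}{S_{j-1}}\Bigr),\qquad b_j=1-\frac{T_{j-1}^+}{T_j^-}\,\frac{\langle w_{j-1},w_j\rangle}{\|w_{j-1}\|^2}.\tag{8}$$

Suppose that $\mu>0$, that leg $0$ is a run, that leg $j+n$ is the image of leg $j$ under $\lambda U$, and that (6) and (8) hold. Then
$$f=(1-\mu)F+\tfrac\mu2\|\cdot\|^2$$
is 1-smooth and $\mu$-strongly convex, has minimizer $0$, and has the prescribed gradients. Started at the beginning of the prolonged leg $0$, with step $s_0$, the method follows the legs and diverges geometrically.

Each construction below depends continuously on $\mu$ and on parameters in a compact box. Equation (8) holds identically at bounces, and there is one parameter for each run in a period. At $\mu=0$ we verify two properties:

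* **(P1)** The hypotheses of Lemma 10 hold throughout the box.
* **(P2)** For each run, the difference of the two sides of (8) has opposite strict signs on the two faces belonging to its parameter.

By compactness, both persist for small $\mu>0$. The Poincaré–Miranda theorem [6] states that a continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if its $i$th component has opposite signs on the $i$th pair of faces, for every $i$. It supplies parameters that solve all the equations (8). Hence (P1) and (P2) imply instability.

At $\mu=0$ we write $T_j=T_j^\pm$, so that $u_j=w_j/T_j$. For a run with first step $\sigma=s_0\rho^\nu$,
$$T_j=\frac{\rho S_j-\sigma}{\rho-1},\qquad J_j=\Bigl\{Y_{j+1}+\xi w_j:\ \frac{S_j}{T_j}\le\xi\le1+\frac{\sigma-s_0}{(\rho-1)T_j}\Bigr\}.\tag{9}$$
As $S_j/\sigma\to\infty$, the range of $\xi$ tends to $[1-1/\rho,\,1]$.

### C. Proof of instability in Theorem 6

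Here $\rho=\gamma^{-1/2}>1$ and
$$\Psi(s,H)^{-2}=(\rho s)^{-2}+H/A,\qquad A=\frac{\eta^2}{1-\gamma}>\rho(2-\rho).$$
Choose $a$ with $\max\{0,\rho(2-\rho)\}<a<\min\{A,1\}$. Then $(\rho-1)^2/(1-a)>1$, so for some $k\ge1$,
$$W:=(\rho-1)^2(1+a+\dots+a^k)>1.$$

*Step 1: the polygon.* A *round* is one run followed by $k$ bounces. A period consists of $r$ rounds and has $n=r(k+1)$ legs. Put $\omega_j=1-1/\rho$ for runs and $\omega_j=1$ for bounces, and let $\beta=\frac12\sqrt{2\rho-1}$.

Let $(e_i)_{i\in\mathbb Z}$ be the standard basis of sequences. For small parameters $\tau$ and $\theta=(\theta_j)$, set $y_0=e_0$ and $y_{j+1}=y_j-w_j$ for $0\le j<n$, where
$$w_j=\begin{cases}\frac12y_j-(\beta-\tau)\|y_j\|\,e_{j+1}&\text{for a run},\\[2pt]-\sqrt a\,\omega_{j-1}\|w_{j-1}\|\,e_{j+1}+\tau v_j-\theta_jw_{j-1}&\text{for a bounce}.\end{cases}$$
The vectors $y_0,\dots,y_j$ form a basis of $\operatorname{span}(e_0,\dots,e_j)$. We define $v_j$ in this span by
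$$\langle v_j,y_j\rangle=\langle v_j,y_{j-1}\rangle=1,\qquad\langle v_j,y_i\rangle=0\quad(i<j-1).$$
For a bounce, it follows that
$$\langle w_j,w_{j-1}\rangle=-\theta_j\|w_{j-1}\|^2.\tag{10}$$

At $\tau=0$ and $\theta=0$, a run has $\|w_j\|^2=\|y_{j+1}\|^2=\rho\|y_j\|^2/2$. A round therefore multiplies $\|y\|^2$ by
$$\Lambda=\frac\rho2+\frac{(\rho-1)^2}{2\rho}(a+\dots+a^k)=1+\frac{W-1}{2\rho}>1.$$
Define $\lambda=\langle y_n,e_n\rangle$. At these parameter values, $\lambda^2=a^k(\rho-1)^2\Lambda^{r-1}/(2\rho)$. Fix $r$ so that $\lambda>1$. This persists for small $\tau$ and $\theta$.

Let $Ue_i=e_{i+n}$. Extend the legs to all $j\in\mathbb Z$ by $w_{j+n}=\lambda Uw_j$, and put $Y_j=-\sum_{i<j}w_i\in\ell^1(\mathbb Z)$. Let $P$ be the projection onto the coordinates $0,\dots,n$. Then:

* $PY_i=0$ for $i<0$;
* $PY_i=y_i$ for $0\le i\le n$;
* for $i>n$, $PY_i$ is $y_n$ with its last coordinate replaced by $\lambda\langle y_{\min(i-n,n)},e_0\rangle$.

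In particular, $PY_i$ takes only finitely many values.

*Step 2: separation.* Keep $\theta=0$, and define
$$I_j=\{Y_{j+1}+\xi w_j:\omega_j\le\xi\le1\},\qquad c_j=\min_{y\in I_j}\langle w_j,y\rangle.$$
We claim that, for small $\tau>0$ and $0\le j<n$, the following hold.

**(a)** $c_j>0$.

**(b)** If $j$ is a bounce, then $\|w_j\|^2<A\omega_{j-1}^2\|w_{j-1}\|^2$.

**(c)** If $i\ne j$ and $y\in I_i$, then $\langle w_j,y\rangle<c_j$, apart from two possible exceptions:

* (E1) $j$ is a bounce and $i=j-1$;
* (E2) $j$ is a run and $0\le i<j$.

For (a), a bounce has $c_j=\tau$. A run has $c_j=\|y_j\|^2/2-\|w_j\|^2/\rho$, which is positive because $\frac14+(\beta-\tau)^2<\rho/2$. Statement (b) follows from $a<A$ by continuity.

For (c), first let $i<0$. Leg $-1$ is a bounce, so $Py=0$, and (a) applies.

Next let $i>j$. At $\tau=0$, each $y_{l+1}$ is a positive combination of $y_l$ and $e_{l+1}$. If $j<n-1$, the coordinates $0,\dots,j+1$ of $Y_i$ therefore form a positive multiple of $y_{j+1}$. The product $\langle w_j,y_{j+1}\rangle$ equals $(1-\rho)\|y_j\|^2/2$ for a run and $-\|w_j\|^2$ for a bounce. If $j=n-1$, then $w_j=-\lambda e_n$ and $\langle Y_i,e_n\rangle>0$. In all cases $\langle w_j,Y_i\rangle<0$. These are finitely many distinct inequalities, so they persist for small $\tau$. They imply (c) because $I_i\subset[Y_i,Y_{i+1}]$.

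Finally, let $j$ be a bounce and $0\le i<j-1$. Then $Py=\xi y_i+(1-\xi)y_{i+1}$ with $\xi>0$, so $\langle w_j,y\rangle\le(1-\xi)\tau<c_j$. This proves the claim.

Fix such a $\tau$ and these numbers $c_j$. Choose $\varepsilon>0$ smaller than $c_0,\dots,c_{n-1}$ and smaller than every gap in (c).

*Step 3: the step sizes.* Let $\sigma=s_0\rho^\nu$, where $\nu\to\infty$. Assign steps as follows.

* The last bounce of each round has a free step in $[\sigma^2/(2A),\,2\sigma^2/A]$. These $r$ steps form the parameter box.
* The bounce $l$ places before it, for $1\le l<k$, has step $\sigma^{2\cdot3^l}$.
* A run with index $j\in[0,n)$ has type $(\nu,\,(2\cdot3^k+1+j)\nu)$.

For each bounce set
$$\theta_j=\frac{S_j}{T_{j-1}^+}\left(\frac{AS_{j-1}}{S_j^2}-\frac A{\rho^2S_{j-1}}-1\right).$$
By (10), this makes (8) an identity at bounces.

From now on $\mu=0$, and limits are uniform over the box. A run has $S_j\asymp\sigma^{2\cdot3^k+1+j}$. Every bounce satisfies $S_j^2/S_{j-1}\to0$, so
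$$S_j\theta_j\to A\omega_{j-1}.\tag{11}$$
In particular $\theta\to0$, and the polygon tends to that of Step 2.

At the entrance to a run, $S_{j-1}/T_j\to0$, so $b_j\to1$. Equation (8) is equivalent to
$$\frac{\sigma^2}{\rho^2S_{j-1}^2}+\frac{\sigma^2b_j}{AS_{j-1}}=1.$$
The left side tends to $2$ at the lower endpoint for $S_{j-1}$, and to $1/2$ at the upper endpoint. This proves (P2).

*Step 4: the interpolation inequalities.* For $0\le j<n$, define
$$\kappa_j=\begin{cases}(c_j-\varepsilon)/T_j&\text{for a run},\\ \langle u_j,Y_j-u_j\rangle-S_j^{-3}&\text{for a bounce},\end{cases}$$
and extend by $\kappa_{j+n}=\lambda^2\kappa_j$. Then $T_j\kappa_j$ tends to $c_j-\varepsilon$ or to $c_j$, so $\kappa_j>0$ for large $\nu$.

By (9), each set $P(J_i-u_i)$ tends to the set $PI_i$ of Step 2. The convergence is uniform in $i$, since the set is $\{0\}$ for $i\le-2$ and $\{PY_{2n}\}$ for $i\ge2n$. On its own set $J_j-u_j$, the function $\ell_j$ therefore satisfies
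$$\ell_j\ge\frac\varepsilon{2T_j}\quad\text{for a run},\qquad\ell_j=S_j^{-3}\quad\text{for a bounce}.\tag{12}$$
By self-similarity, every $\ell_i$ is positive on its own set. It remains to compare $\ell_j$, for $0\le j<n$, with $\ell_i$ at a point $q\in J_i-u_i$.

If the pair is not exceptional, (c) and the choice of $\varepsilon$ give $\ell_j(q)<0$ for large $\nu$.

In case (E1), $q=Y_j+(\xi-1/T_{j-1})w_{j-1}$ with $\xi\ge S_{j-1}/T_{j-1}$. By (10),
$$S_j^2\ell_j(q)=S_j^{-1}+\|w_j\|^2-(\xi-1/T_{j-1})\,S_j\theta_j\|w_{j-1}\|^2.$$
By (11) and (b), this is negative for large $\nu$.

In case (E2), $\ell_j(q)=O(1/T_j)$. Our choice of steps gives $T_i/T_j\to0$ for an earlier run, and $S_i^3/T_j\to0$ for a bounce. Thus $\ell_j(q)<\ell_i(q)$ by (12).

Fix a sufficiently large $\nu$. Then (6) holds in the sequence space, throughout the box.

*Step 5: finite dimension.* For $N\ge3$, let $\mathcal F:\ell^1(\mathbb Z)\to\mathbb R^{nN}$ add together coordinates that agree modulo $nN$. It turns $U$ into a cyclic shift, which is orthogonal. Apply $\mathcal F$ to all the vectors and keep the numbers $\kappa_j$.

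Two consecutive leg vectors are supported on at most $2n+1$ consecutive coordinates. Their norms and inner product are therefore preserved, and so is (8).

Since $|\langle\mathcal Fu,\mathcal Fq\rangle|\le\|u\|_1\|q\|_1$, the upper bound in (7) holds with constants independent of $N$. For finitely supported $u$, we also have $\langle\mathcal Fu,\mathcal Fq\rangle\to\langle u,q\rangle$ as $N\to\infty$, uniformly for $q$ in compact subsets of $\ell^1$. Hence the lower bound in (7) holds for large $N$ as well.

Condition (6) thus reduces to a finite list of strict inequalities, and this list does not depend on $N$. By Step 4, all of them hold throughout the box once $N$ is large. This proves (P1) and completes the proof of Theorem 6. ∎

### D. Proofs for the critical exponent

*Proof of Theorem 8.* The hypotheses are preserved, with a different $C$, when $L$ is scaled to one. We use period $n=2$ in $\mathbb R^2$. Leg $0$ is a run of type $(\nu,2\nu)$, and leg $1$ is a bounce. Let $\sigma=s_0\rho^\nu$. The single parameter is
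$$H\in\bigl[B^{-1}\sigma^{-1/p^2},\ B\sigma^{-1/p^2}\bigr].$$
We fix large constants $B$ and $M$, depending only on $\Psi$, and then let $\nu\to\infty$.

*Step 1: the legs.* Set
$$S_1=\Psi(S_0,H),\qquad\varphi=\arcsin\frac{HS_0S_1}{MT_0^+},$$
$$w_0=(\cos\varphi,\sin\varphi),\qquad w_1=\frac{S_1}{T_0^+}w_0-Me_2.$$
At $\mu=0$ and for large $\nu$, the argument of the arcsine is at most $CH^{1-p}/M\le C/M<1$. So $\varphi$ is well defined for small $\mu$. Substitution gives $b_1=S_0H$, and (8) holds at the bounce.

Put $Y_1=e_1+w_1/S_1$, $Y_0=Y_1+w_0$ and $Y_2=Y_1-w_1$. Let $\lambda=\|Y_2\|/\|Y_0\|$, and let $U$ be the reflection with $\lambda UY_0=Y_2$. Extend the legs by self-similarity.

*Step 2: proof of (P2).* Take $\mu=0$. Since $S_0\asymp\sigma^2$ and $1/p<2$,
$$S_1\asymp H^{-p}\to\infty,\qquad S_1/T_0\to0.$$
Consequently
$$Y_0=(1+\cos\varphi,\sin\varphi)+o(1),\qquad Y_2=(1,M)+o(1).\tag{13}$$
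Thus $\lambda$ is bounded and $b_2\to1$. It follows that
$$\Psi(S_1,b_2/S_1)\asymp S_1^p\asymp H^{-p^2},$$
with constants independent of $B$ and $M$ once $\nu$ is large. For large $B$, this quantity exceeds $\sigma$ at the lower endpoint for $H$ and is below $\sigma$ at the upper endpoint.

*Step 3: proof of (P1).* Write $G=M/S_1$. Then $u_0=w_0/T_0$, $u_1=u_0-Ge_2$, and $J_1-u_1=\{e_1\}$. The points of $J_0-u_0$ are
$$q=e_1-Ge_2+\xi w_0,\qquad S_0/T_0\le\xi\le1+o(1).$$
Their second coordinates satisfy
$$q_2\ge G\left(\Bigl(\frac{S_0}{T_0}\Bigr)^2\frac{HS_1^2}{M^2}-1\right)\ge G$$
for large $\nu$, because $HS_1^2\asymp H^{1-2p}\to\infty$. This is the essential use of $p>1/2$.

Recall that $\sin\varphi\le C/M$. By (13), taking $M$ and then $\nu$ large ensures that $\lambda\ge10$, that $\cos\varphi>0.9$, and that $U$ is within $0.1$ of the coordinate swap in operator norm. It also ensures that both sets $J_i-u_i$, for $i=0,1$, lie in $[1,2.1]\times[0,0.1]$. Every point $q$ of these sets then satisfies $\|q\|\le3$ and $\langle U^me_2,q\rangle\ge0$ for all $m\in\mathbb Z$.

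Set $\kappa_0=1/(2T_0)$ and $\kappa_1=\kappa_0-\varepsilon$, where $\varepsilon=\min\{G^2/2,\,1/(10T_0)\}$. The difference
$$\ell_1(q)-\ell_0(q)=\varepsilon-Gq_2$$
is positive at $e_1$ and negative on $J_0-u_0$. On both sets,
$$T_0\ell_0(q)\ge\cos\varphi-\tfrac12>0.4.$$
For $j\in\{2m,2m+1\}$ with $m\ne0$, the sign condition on $\langle U^me_2,q\rangle$ gives
$$T_0\ell_j(q)\le3\lambda^m-0.4\lambda^{2m}\le0.3.$$
Together these inequalities give (6), and (P1) follows. ∎

*Proof of Corollary 9.* If $p\le1/2$, concavity and $H_{t+1}\le1$ give
$$V_{t+1}^{2p}\ge\gamma V_t^{2p}+(1-\gamma)H_{t+1}.$$
Dividing by $\eta^2$ yields (4) with $\rho=\gamma^{-1/2}$ whenever $\eta^2\le\Theta(\gamma)$. The steps are bounded below, so Theorem 4 applies. Undoing the normalization replaces $\eta$ by $\eta L^{1-p}$.

If $p>1/2$, Algorithm 1 is the rule
$$\Psi(s,H)=\bigl(\gamma s^{-1/p}+(1-\gamma)\eta^{-1/p}H\bigr)^{-p}.$$
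It satisfies the hypotheses of Theorem 8 with $\rho=\gamma^{-p}$. ∎
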